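# Nonparametric Causal Survival Analysis with Contagion in One or a Few Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies of vaccines must contend with confounding, censoring, and transmission between participants. Existing nonparametric methods handle all three when the data consist of many small clusters. In this paper, minimax theory is developed for studies of $N$ units in one or a few clusters, within which the outcome may spread by arbitrary contagion. The target is the risk curve that the units would have had without their own treatment, which determines the direct effect on the treated. With one cluster, estimating this risk at a single time is as hard as estimating the entire propensity score. For every convex propensity model, the minimax error is of order $N^{-1/2}$ plus the minimax $L_1$ error for the propensity score, so no form of debiasing improves on the plug-in rate. Two clusters with overlapping covariates are enough to make debiasing possible again. For $s$-smooth nuisance functions of $d$ covariates with $s>d/2$, the minimax rate is $N^{-s/(2s+d)}$ with one cluster and $N^{-1/2}$ with two overlapping clusters. If the clusters instead tile the covariate space, the parametric rate is attainable exactly when their number is at least of order $N^{d/(2s)}$.

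## 1 Introduction

Estimating the effect of a vaccine on time to infection from observational data requires adjustment for confounding and censoring. It also requires allowance for interference, because a person who escapes infection cannot pass it on. When the adjustment is nonparametric, the propensity score and the censoring distribution can only be learned slowly. Much of modern causal inference rests on the principle that this need not matter: a debiased estimator has error of second order in the nuisance errors and can converge at the parametric rate (Robins et al. 2009; Chernozhukov et al. 2018). This paper examines when that principle survives contagion.

The principle holds under clustered interference (Hudgens & Halloran 2008) when there are many independent clusters of bounded size (Park & Kang 2022; Lee et al. 2025). Lee et al. (2024) extended it to right censored outcomes and applied it to a cholera vaccine study. They left open whether such methods can work with a few large clusters, and whether they can work without a partition into clusters. Both questions arise whenever a study follows one or a few communities.

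Several approaches dispense with many clusters. Sävje et al. (2021) obtain consistency in experiments where a typical unit is interference dependent with a vanishing fraction of the others. Ogburn et al. (2024) give semiparametric methods for a known network with limited dependence, and Kandiros et al. (2026) give minimax theory for experiments on a known interference graph. Unrestricted contagion violates conditions of this kind, since one treatment can affect everyone (Bhadra & Schweinberger 2025). Choi (2021) allows arbitrary interference but relies on a known randomization. Cai et al. (2021) identify effects under contagion from a population of independent clusters. None of these works determines the attainable accuracy when contagion is unrestricted and the assignment mechanism is unknown.

In this paper, that accuracy is determined for the untreated risk curve.

- Theorem 1 shows that with one cluster the plug-in estimator is minimax rate optimal for every convex propensity model. The parametric rate is then available only if the propensity score itself can be estimated at that rate.
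- Theorem 2 shows that the obstruction is already present for simple threshold contagion.
- Theorem 3 gives a second order error bound with two clusters, allowing for censoring and arbitrary nuisance estimators.
- Theorem 4 gives exact rates for smooth nuisance functions, and with them the number of clusters needed.

The arguments have several antecedents. Eck et al. (2018) showed that contagion distorts comparisons of treated and untreated units when the number treated is fixed. Khamaru et al. (2021) showed that adaptive data collection inflates the error for one coefficient of a linear model by the square root of the dimension; see also Lin et al. (2023). Theorem 1 exhibits a related phenomenon for general nuisance classes, even though all treatments are assigned independently at baseline. The upper bounds use optional skipping (Doob 1936), least squares hazard estimation (Aalen 1989), and undersmoothing on a separate sample (Newey & Robins 2018).

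## 2 Causal estimands with contagious interference

### 2.1 Data structure

Consider units $j=1,\dots,N$ followed over calendar time $[0,\tau]$. Their baseline covariates $X_j$ are treated as fixed. Unit $j$ has treatment $A_j\in\{0,1\}$, event time $T_j$, and censoring time $C_j$. The observed data are $X_j$, $A_j$, $Y_j=\min(T_j,C_j)$ and $\Delta_j=1(T_j\le C_j)$.

For $\mathbf a\in\{0,1\}^N$, let $T_j(\mathbf a)\in(0,\infty]$ be the potential event time. The random array $\mathbf T(\cdot)$ of all potential event times is called the *process*. Let $\mathbf a^{(j)}$ be $\mathbf a$ with its $j$th entry switched, and let
$$T_j^0(\mathbf a)=T_j(0,\mathbf a_{-j})$$
be the event time of unit $j$ if its own treatment is withheld. Write $x\simeq_t y$ if $x=y$ or both exceed $t$.

**Definition 1 (Contagious interference).** The process is *contagious* if, for all $\mathbf a$ and all $j\ne k$,
$$T_k(\mathbf a^{(j)})\simeq_t T_k(\mathbf a)\qquad\text{at } t=T_j^0(\mathbf a).$$

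Thus treating a unit affects other units only after the time at which that unit would have had the event untreated. Nothing is assumed about which units are affected, how many, or how strongly.

The process *respects* a partition into clusters if each $T_j(\mathbf a)$ depends only on treatments in the cluster of $j$. The partition is known to the analyst. With one cluster there is no restriction. Potential event times in different clusters need not be independent or identically distributed.

### 2.2 Target causal estimands

Define the *untreated risk* and the *factual risk* by
$$\mu_0(t)=\frac1N\sum_j 1\{T_j^0(\mathbf A)\le t\},\qquad \mu(t)=\frac1N\sum_j 1(T_j\le t).$$
Their difference is
$$\mu_0(t)-\mu(t)=\frac1N\sum_j A_j\big[1\{T_j(0,\mathbf A_{-j})\le t\}-1\{T_j(1,\mathbf A_{-j})\le t\}\big].$$
This is the number of cases per capita averted by the units' own treatment. It aggregates, over the treated, the assignment-conditional direct effects of Halloran & Struchiner (1995) and Sävje et al. (2021). The factual risk involves no counterfactual and is observed when there is no censoring, so results are stated for $\mu_0$.

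The expectation of $\mu_0(t)$ is the estimand $\mu_0(t;Q)$ of Lee et al. (2024) for a cluster of size $N$ under the factual policy $Q$. The realized value is the natural target with few clusters, because one epidemic cannot reveal how likely it was to take off.

### 2.3 Example processes

**Example 1 (Transmission models).** Let $H_{u-}$ list the cases before time $u$, with their event times and treatments. As in Sellke (1983), let $T_j(\mathbf a)$ be the first time that $\int_0^t\eta_j(u,a_j,H_{u-})\,du$ reaches a positive threshold, where $\eta_j\ge0$ is locally integrable. Suppose $\eta_j(u,1,\cdot)\le\eta_j(u,0,\cdot)$. Then the histories under $\mathbf a$ and $\mathbf a^{(j)}$ coincide before $T_j^0(\mathbf a)$, and the process is contagious. This covers susceptible-infective-removed epidemics on any network, with arbitrary frailties and arbitrary effects of treatment on infectiousness.

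**Example 2 (Threshold contagion).** Divide the units into blocks, and let treatment be fully protective. A first wave reaches some units at time $\tau/2$. In each block, a second wave reaches some other units at time $\tau$ if a nonnegatively weighted count of that block's first wave cases reaches a threshold in $[-\infty,\infty]$. The two sets of units, the weights, and the thresholds are random but independent of treatment. This describes, for instance, a shared water source that becomes contaminated once shedding is heavy enough.

### 2.4 Assumptions and identifiability

Fix $\delta\in(0,1/4]$. Let $\pi_j=\operatorname{pr}(A_j=1)$ and $p_j=1-\pi_j$.

**Assumption 1 (Identifying conditions).**

- (I1) *Consistency and contagion:* $T_j=T_j(\mathbf A)$, and the process is contagious.
- (I2) *Independent assignment and censoring:* the pairs $(A_j,C_j)$ are mutually independent and independent of the process.
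- (I3) *Positivity:* $\delta\le\pi_j\le1-\delta$.
- (I4) *Noncensoring positivity:* given $A_j=0$, $C_j$ has hazard $\lambda_j(u)\le\tau^{-1}\log(1/\delta)$ on $[0,\tau]$.

All of these conditions are understood given the covariates. Put
$$\Lambda_j(t)=\int_0^t\lambda_j(u)\,du,\qquad D_j(t)=(1-A_j)\Delta_j1(Y_j\le t),\qquad W_j=\frac{e^{\Lambda_j(Y_j)}}{p_j}.$$
The following lemma reduces the problem to that of the unknown weights $W_j$. All proofs are in the supplementary material.

**Lemma 1.** *Under (I1)–(I4), $\bar\mu_0(t)=N^{-1}\sum_jD_j(t)W_j$ satisfies*
$$E\sup_{t\le\tau}\{\bar\mu_0(t)-\mu_0(t)\}^2\le 4/(\delta^2N).$$

## 3 Methods

### 3.1 Nuisance functions

Two kinds of nuisance estimator are used. Neither requires a model for the event times.

*Pilot estimators* $\hat p_j\in[\delta,1]$ and $\hat\Lambda_j(t)\in[0,\log(1/\delta)]$ may come from any method. Write
$$\hat W_j=\frac{e^{\hat\Lambda_j(Y_j)}}{\hat p_j},\qquad e_j=|\hat p_j-p_j|+\sup_{t\le\tau}|\hat\Lambda_j(t)-\Lambda_j(t)|.$$

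*Linear estimators* borrow from a set of donor units. With $N_k^C(u)=1(A_k=0,\Delta_k=0,Y_k\le u)$, they have the form
$$\tilde p_j=\sum_k\Gamma_{jk}(1-A_k),\qquad \tilde\Lambda_j(t)=\sum_k\int_0^t\Gamma_{jk}(u)\,dN_k^C(u).\tag{1}$$
The matrix $\Gamma$ is nonrandom, and its $j$th row is supported on the donors for $j$. The $j$th row of $\Gamma(u)$ is a function of the set of those donors with $A_k=0$ and $Y_k\ge u$, and is supported on that set. Section A.5 gives a local polynomial construction. With $\|v\|_N=N^{-1}\sum_j|v_j|$, the bias of (1) is measured by
$$r_\Gamma=\|\Gamma p-p\|_N+E\int_0^\tau\|\Gamma(u)\lambda(u)-\lambda(u)\|_N\,du .$$

### 3.2 Estimators

The *plug-in estimator* is $\hat\mu_0^{\rm PI}(t)=N^{-1}\sum_jD_j(t)\hat W_j$. The map $(p,\Lambda)\mapsto e^\Lambda/p$ is Lipschitz on the stated range, so Lemma 1 gives
$$E\sup_{t\le\tau}|\hat\mu_0^{\rm PI}(t)-\mu_0(t)|\lesssim N^{-1/2}+N^{-1}\sum_jE\,e_j.\tag{2}$$
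Here and below, $\lesssim$ means inequality up to a constant that depends only on the fixed constants in the assumptions. The symbol $\asymp$ means such an inequality in both directions.

With two clusters, the *cross-cluster estimator* is constructed as follows. If there are more clusters, they are first merged into two.

1. For each unit, compute the pilot estimators using data from its own cluster only.
2. Compute the linear estimators (1) using donors from the other cluster only.
3. Return
$$\hat\mu_0^{\rm CC}(t)=\frac1N\sum_jD_j(t)\hat W_j\Big\{2-\frac{\tilde p_j}{\hat p_j}+\tilde\Lambda_j(Y_j)-\hat\Lambda_j(Y_j)\Big\}.$$

The roles of the two samples differ from those in ordinary cross-fitting. The pilots may be trained on the very cases that they weight. It is the correction that has to come from treatments which cannot have influenced those cases.

## 4 Theoretical results

For a model $\mathcal P$, define the minimax risk
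$$\mathcal R(\mathcal P)=\inf_{\hat\mu}\sup_{P\in\mathcal P}E_P\sup_{t\le\tau}|\hat\mu(t)-\mu_0(t)|.$$
Every lower bound below is proved for the single time $t=\tau$.

### 4.1 Minimax risk with one cluster

For $\Pi\subset[0,1]^N$, let
$$r(\Pi)=\inf_{\hat\pi}\sup_{\pi\in\Pi}E\|\hat\pi-\pi\|_N$$
be the minimax risk for estimating all of $\pi$ from independent Bernoulli$(\pi_j)$ variables. Let $\Pi_+=\{\pi-\delta(\mathbf 1-\pi):\pi\in\Pi\}$, which is a dilation of $\Pi$ by the factor $1+\delta$. The set $\Pi$ is *star-shaped* if it contains a point whose line segment to every other point lies in $\Pi$. Convex classes are star-shaped, as are sparse linear classes.

**Theorem 1.** *Let $\Pi\subset[\delta,1-\delta]^N$ be nonempty. Let $\mathcal P(\Pi)$ consist of all laws satisfying (I1)–(I4) with $\pi\in\Pi$ and a given, known censoring distribution. Then, with constants depending only on $\delta$,*
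$$N^{-1/2}+r(\Pi_+)\ \lesssim\ \mathcal R\{\mathcal P(\Pi)\}\ \lesssim\ N^{-1/2}+r(\Pi).$$
*If $\Pi$ is star-shaped, then*
$$\mathcal R\{\mathcal P(\Pi)\}\asymp N^{-1/2}+r(\Pi).$$

The theorem holds for every $N$ and every configuration of covariates. It applies to Hölder, Sobolev, monotone, additive and bounded variation models, and to balls in reproducing kernel Hilbert spaces. In each of these models, neither cross-fitting, undersmoothing, nor higher order influence functions can improve on the order of (2).

The proof shows in addition that the lower bound $r(\Pi_+)$ persists when the distribution of $T_j$ given $A_j$ is known for every $j$. A worst case bound by a product of propensity and unit-level outcome regression errors is therefore impossible. The same lower bound applies to the population estimand $E\mu_0(\tau)$.

The reason is that the early part of an epidemic responds to the realized treatments. It can therefore direct later infections toward units among whom treatment happened to be rarer than expected. These are the units for which any propensity estimate is too low. The next theorem shows that Example 2 suffices for this.

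**Theorem 2.** *Partition the units into blocks $J_1,\dots,J_L$. Let $\psi_j\in[0,1/4]$ satisfy $\sum_{j\in J_l}\psi_j^2\le1$ for each $l$. Let $B_1,\dots,B_L$ be independent Bernoulli$(1/2)$ variables, and put $\pi_j=1/2+B_l\psi_j$ for $j\in J_l$. There are two processes, each satisfying (I1)–(I4) given $B$ with no censoring, such that:*

1. *the first has no interference, and the second is threshold contagion within the blocks;*
2. *after averaging over $B$, they give exactly the same distribution of the observed data;*
3. *their values of $E\mu_0(\tau)$ differ by at least $cN^{-1}\sum_j\psi_j$, where $c>0$ depends only on $\delta$.*

As an application, consider $m$ clusters of size $n$, each with its own unknown propensity. This is the usual description of unmeasured cluster-level confounding. Without interference or censoring, the untreated in each cluster form a simple random sample given their number. Averaging their risks over clusters then has error $O\{N^{-1/2}+(1-\delta)^n\}$. With contagion within clusters, Theorem 2 with $\psi_j=\min(1/4,n^{-1/2})$, together with (2), gives minimax risk of order $n^{-1/2}$ for every $m$. Within-cluster comparisons thus leave an error that no number of clusters can remove.

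### 4.2 Second order error with two clusters

**Theorem 3.** *Assume (I1)–(I4), and suppose the process respects a partition into two clusters. Suppose $\Gamma$ and every $\Gamma(u)$ have operator norm at most $\kappa$. Then, with a constant depending only on $\delta$ and $\kappa$,*
$$E\sup_{t\le\tau}|\hat\mu_0^{\rm CC}(t)-\mu_0(t)|\lesssim N^{-1/2}+N^{-1}\sum_jE\,e_j^2+r_\Gamma .$$

The pilot error now enters squared, so the familiar $N^{-1/4}$ rate suffices. No complexity condition is placed on the pilots. The linear estimators need a small bias but need not be consistent. For example, suppose there is no censoring and the units can be paired across clusters with equal propensities. Taking $\Gamma$ to be the pairing gives $r_\Gamma=0$.

### 4.3 Number of clusters needed for the parametric rate

Fix $s>0$, $d\ge1$ and $\kappa\ge2$, and let $X_j\in[0,1]^d$.

**Assumption 2 (Conditions for the smooth model).**

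- (L1) *Smoothness:* $\pi_j=\pi(X_j)$ and $\lambda_j(u)=\lambda(u,X_j)$, where the unknown functions $\pi$ and $\lambda(u,\cdot)$, $u\le\tau$, have $s$-Hölder norm at most $\kappa$.
- (L2) *Covariate spread:* every cube in $[0,1]^d$ of volume $v\ge\kappa(\log N)/N$ contains between $Nv/\kappa$ and $\kappa Nv$ of the $X_j$.
- (L3) *Survival positivity:* the process includes a random set of units with $T_j(\mathbf a)>\tau$ for all $\mathbf a$. Units belong to this set independently, each with probability at least $\delta^2/2$.

For large $\kappa$, condition (L2) holds for grids, and with high probability for samples from a density bounded above and below. Condition (L3) keeps enough units at risk to estimate the censoring hazard. It holds in Example 1 when the thresholds are independent standard exponential variables and the cumulative hazards are at most $\log(2/\delta^2)$.

**Theorem 4.** *Let $\mathcal P$ consist of all laws that satisfy (I1)–(I4) and (L1)–(L3) and respect a given partition. For all sufficiently large $N$, the following hold.*

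1. *(One cluster) For every $s>0$,*
$$\mathcal R(\mathcal P)\asymp N^{-s/(2s+d)}.$$
2. *(Two overlapping clusters) If $s>d/2$ and each of the two clusters satisfies the lower bound in (L2), then*
$$\mathcal R(\mathcal P)\asymp N^{-1/2}.$$
3. *(Separated clusters) Suppose $s>d/2$ and the clusters are given by a tiling of $[0,1]^d$ into $m\le N/(\kappa\log N)$ congruent cubes. Then*
$$\mathcal R(\mathcal P)\asymp N^{-1/2}+\min\{m^{-s/d},\,N^{-s/(2s+d)}\}.$$

A process without interference respects every partition. Part 3 with $m$ of order $N/\log N$ therefore gives the rate $N^{-1/2}$ for such processes, however dependent the event times are. The slower rate in part 1 is due to interference, and it persists at every finite smoothness. Part 3 describes spatial clusters when location is a confounder. There the parametric rate is attainable if and only if $m\gtrsim N^{d/(2s)}$.

In conclusion, the two questions left by Lee et al. (2024) have opposite answers for the untreated risk under contagion. Nonparametric adjustment at the parametric rate is possible with only two clusters, provided their covariates overlap. It is impossible with one.

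## 5 Discussion

The results bear on study design. When the assignment mechanism must be learned nonparametrically, two noninteracting communities with similar covariates and a common assignment mechanism can give a better rate than one community of the same total size.

Several questions remain. First, the theorems give orders of error with crude constants. Markov's inequality turns the upper bounds in Theorem 4 into conservative uniform confidence bands, but no limiting distribution or numerical study is provided. Second, the exact rate with two clusters and $s\le d/2$ is not determined here. Third, (I2) requires independence across units given covariates, which Lee et al. (2024) do not need because their clusters supply the replication. Lastly, spillover and overall effects of counterfactual policies are not addressed.

## Supplementary Materials

## A Theoretical properties and proofs

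### A.1 Proof of Lemma 1

Condition on the process throughout. It is first shown that, for all $j$, $k$ and $\mathbf a$,
$$T_k^0(\mathbf a^{(j)})\simeq_tT_k^0(\mathbf a)\qquad\text{at }t=T_j^0(\mathbf a).\tag{S1}$$
This is trivial for $k=j$. For $k\ne j$, fix all other treatments. Let $x_b$ be the event time of $j$ when $(a_j,a_k)=(0,b)$, and let $y_b$ be that of $k$ when $(a_j,a_k)=(b,0)$. The claim is that $y_0\simeq_{x_b}y_1$ for both $b$.

Definition 1 gives $x_0\simeq_{y_0}x_1$ and $y_0\simeq_{x_0}y_1$. If $x_0\le y_0$, the first relation gives $x_0=x_1$, and the second is then the claim. If $y_0<x_0$, the second relation gives $y_0=y_1$. This proves (S1).

Order the units by $T_j^0(\mathbf a)$, breaking ties by index. Suppose the first $k$ are $j_1,\dots,j_k$, and put $t=T_{j_k}^0(\mathbf a)$. Every unit outside $\{j_1,\dots,j_{k-1}\}$ has $T_j^0(\mathbf a)\ge t$. By (S1), switching its treatment preserves all values of $T^0$ that are at most $t$, and keeps the others above $t$. It therefore preserves $j_1,\dots,j_k$ and $t$, and the argument can be repeated. Hence the event that the order begins with $j_1,\dots,j_k$, and the value of $t$ on that event, depend only on $a_{j_1},\dots,a_{j_{k-1}}$.

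Let $\sigma_1,\dots,\sigma_N$ be the order under $\mathbf A$, and put $t_k=T^0_{\sigma_k}(\mathbf A)$. Let $\mathcal F_k$ be generated by $(\sigma_l,A_{\sigma_l},C_{\sigma_l})$, $l\le k$. Then $\sigma_k$ and $t_k$ are $\mathcal F_{k-1}$-measurable. By (I2), given $\mathcal F_{k-1}$ and on $\{\sigma_k=j\}$, the pair $(A_j,C_j)$ has its unconditional law. Consequently
$$\xi_k=1(t_k\le\tau)\left\{\frac{1(A_{\sigma_k}=0,\ C_{\sigma_k}\ge t_k)}{p_{\sigma_k}\exp\{-\Lambda_{\sigma_k}(t_k)\}}-1\right\}$$
are martingale differences with $E\xi_k^2\le\delta^{-2}$.

An untreated unit has $T_j=T_j^0(\mathbf A)$, so
$$N\{\bar\mu_0(t)-\mu_0(t)\}=\sum_{k\le N\mu_0(t)}\xi_k\qquad(t\le\tau).$$
Doob's maximal inequality completes the proof. ∎

### A.2 Proof of Theorem 1

The upper bound is (2), applied with a nearly minimax $\hat\pi$ truncated to $[\delta,1-\delta]$ and with $\hat\Lambda_j=\Lambda_j$.

For the lower bound, censoring may be ignored, since it can be simulated from uncensored data. Suppose two mixtures of laws in the model give the same distribution of the observed data, while their values of $E\mu_0(\tau)$ differ by $g$. Any estimator has the same mean under both, so its maximum risk is at least $g/2$. This holds for the target $\mu_0(\tau)$ and for the target $E_P\mu_0(\tau)$.

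**Step 1: a family of processes.** Put
$$\gamma=1+\delta,\qquad\varepsilon=\delta^2,\qquad\theta_j=\delta p_j/\pi_j\in[\varepsilon,1).$$
Let $U_1,\dots,U_N$ be independent uniform variables on $(0,1)$, and define
$$V_j(\mathbf a)=1(a_j=0\text{ or }U_j\le\theta_j).$$
A *rule* is a vector $Z(\mathbf a)\in\{0,1\}^N$ determined by $\pi$, $V(\mathbf a)$ and independent auxiliary randomness. Given a rule, set
$$T_j(\mathbf a)=\begin{cases}\tau/2,&a_j=0,\ U_j>\varepsilon,\\ \tau,&a_j=0,\ \varepsilon/2<U_j\le\varepsilon,\ Z_j(\mathbf a)=1,\\ \infty,&\text{otherwise.}\end{cases}$$

This process is contagious. If $U_j>\varepsilon$, then $T_j^0=\tau/2$, and switching $a_j$ can only move other event times between $\tau$ and $\infty$. If $U_j\le\varepsilon$, then $V_j(\mathbf a)=1$ for all $\mathbf a$, so switching $a_j$ changes neither $Z$ nor any other event time. The units with $U_j\le\varepsilon/2$ also verify (L3).

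**Step 2: a latent sufficient statistic.** Draw $\pi$ from a finitely supported prior $\rho$ on $\Pi$. Write $V=V(\mathbf A)$ and $O_j=(A_j,(1-A_j)U_j)$. Given $\pi$, the pairs $(V_j,O_j)$ are independent, and
$$\operatorname{pr}(V_j=1\mid\pi)=p_j+\pi_j\theta_j=\gamma p_j\in[\delta,1-\delta^2].$$
If $V_j=0$, then $O_j=(1,0)$. If $V_j=1$, then $O_j=(1,0)$ with probability $\delta/\gamma$, and otherwise $A_j=0$ and $U_j$ is uniform. These conditional laws do not involve $\pi$. Hence $O$ and $\pi$ are independent given $V$.

The observed data are a fixed function of $O$ and $Z=Z(\mathbf A)$. Also,
$$\operatorname{pr}(\varepsilon/2<U_j\le\varepsilon\mid\pi,V,Z)=\frac{\varepsilon V_j}{2\gamma p_j}.$$
Withholding the treatment of such a unit does not change $Z$. Therefore
$$E\mu_0(\tau)=1-\varepsilon+\frac{\varepsilon}{2\gamma N}\sum_jE\Big(\frac{V_jZ_j}{p_j}\Big).\tag{S2}$$

**Step 3: two indistinguishable rules.** Use the auxiliary randomness to draw $\pi'$ from the posterior distribution of $\pi$ given $V$. Under a counterfactual $\mathbf a$, the same randomness is used with $V(\mathbf a)$. Define
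$$Z_j^+=1(\pi_j>\pi_j'),\qquad Z_j^-=1(\pi_j<\pi_j').$$
Given $V$, the variables $\pi$, $\pi'$ and $O$ are independent, and $\pi$ and $\pi'$ have the same law. Exchanging $\pi$ and $\pi'$ shows that $(O,Z^+)$ and $(O,Z^-)$ have the same law. The two rules therefore give the same distribution of the observed data.

**Step 4: separation of the estimands.** By (S2), the two values of $E\mu_0(\tau)$ differ by $\varepsilon(2\gamma N)^{-1}\sum_jG_j$, where
$$G_j=E\{V_j\operatorname{sgn}(\pi_j-\pi_j')/p_j\}.$$
Exchanging $\pi$ and $\pi'$ again, with $p_j'=1-\pi_j'$, gives
$$G_j=\tfrac12E\big(V_j\,|1/p_j-1/p_j'|\big)\ge\tfrac12E\big(V_j|\pi_j-\pi_j'|\big).$$

It remains to remove the factor $V_j$. Let $f_\pi$ be the mass function of $V$ given $\pi$, and let $f=\sum_\pi\rho(\pi)f_\pi$. The joint mass function of $(\pi,\pi',V)$ is
$$\rho(\pi)\rho(\pi')f_\pi(v)f_{\pi'}(v)/f(v).$$
Changing $v_j$ from 0 to 1 multiplies each $f_\pi(v)$, and hence $f(v)$, by a factor in $[\delta,\delta^{-2}]$. It thus multiplies the joint mass by at least $\delta^4$. It follows that
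$$E(V_j|\pi_j-\pi_j'|)\ge\delta^4E\{(1-V_j)|\pi_j-\pi_j'|\},$$
and so
$$G_j\ge\tfrac14\delta^4E|\pi_j-\pi_j'|.\tag{S3}$$
Thus $\mathcal R\{\mathcal P(\Pi)\}\gtrsim E\|\pi-\pi'\|_N$ for every $\rho$.

**Step 5: choice of prior.** Given $\pi$, the variables $1-V_j$ are independent Bernoulli variables with mean vector $\pi_+=\mathbf 1-\gamma p\in\Pi_+$. Estimators of $\pi_+$ with values in $[0,1]^N$ form a compact convex subset of a finite dimensional space. Their average risk is continuous and convex in the estimator, and linear in the prior. By the minimax theorem (Sion 1958), $r(\Pi_+)$ is the supremum of the Bayes risks over finitely supported priors.

Choose $\rho$ with Bayes risk at least $r(\Pi_+)/2$. The vector $\mathbf 1-\gamma p'$ is a randomized estimator of $\pi_+$, so
$$\gamma E\|\pi-\pi'\|_N\ge r(\Pi_+)/2.$$
Hence $\mathcal R\{\mathcal P(\Pi)\}\gtrsim r(\Pi_+)$.

For the statement about known event time distributions, modify each process by replacing $Z$ with $\mathbf 1-Z$ on the toss of an independent fair coin. The risk of any estimator under the modified process is at least half its risk under the original. Treated units still have no events. An untreated unit has event time $\tau/2$ with probability $1-\varepsilon$ and event time $\tau$ with probability $\varepsilon/4$, whatever $\pi$ and the rule.

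**Step 6: the parametric term.** Fix $\pi\in\Pi$. Let treatment be fully protective, and let the untreated event times independently equal $\tau$ or $\infty$ with probability $1/2$ each. Given the data, $N\mu_0(\tau)$ is a known number plus a binomial$(N_1,1/2)$ variable, where $N_1=\sum_jA_j$. The mean absolute deviation of this variable from any constant is $\gtrsim N_1^{1/2}$. Since $EN_1^{1/2}\ge EN_1/N^{1/2}\ge\delta N^{1/2}$, the minimax risk is $\gtrsim N^{-1/2}$.

**Step 7: star-shaped classes.** Let $\Pi$ be star-shaped about $\pi^0$, and put $\alpha=\delta/2$. For $\pi^*\in\Pi$, the vector $\pi=(1-\alpha)\pi^0+\alpha\pi^*$ belongs to $\Pi$. From independent $A_j^*\sim$ Bernoulli$(\pi_j^*)$, generate independent
$$V_j\sim\text{Bernoulli}\big[\gamma\{(1-\alpha)(1-\pi_j^0)+\alpha(1-A_j^*)\}\big].$$
This is possible because the parameter is at most $(1+\delta)(1-\delta+\delta^2/2)\le1$.

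Marginally, the $1-V_j$ are independent with mean vector $\pi_+$. Moreover, $\pi_+$ is an affine function of $\pi^*$ with slope $\gamma\alpha$. Any estimator of $\pi_+$ therefore yields an estimator of $\pi^*$ whose risk is larger by the factor $1/(\gamma\alpha)$. By Jensen's inequality, averaging out the randomization does not increase this risk. Hence $r(\Pi_+)\ge\gamma\alpha\,r(\Pi)$. ∎

### A.3 Proof of Theorem 2

Use the construction of Section A.2 with the prior induced by $B$. Put $\beta_l=\operatorname{pr}(B_l=1\mid V)$, and let $U_1',\dots,U_L'$ be further independent uniform variables. For $j\in J_l$, consider the rules
$$Z_j^\circ=1(U_l'\le1/2),\qquad Z_j=1\{U_l'\le(1+B_l-\beta_l)/2\}.$$

The first rule has no interference. For the second, the prior and the likelihood factor over blocks, and $\operatorname{pr}(V_j=1\mid B)$ is nonincreasing in $B_l$. Hence
$$\operatorname{logit}\beta_l=\text{constant}-\sum_{j\in J_l}w_jV_j,\qquad w_j\ge0.$$
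Now $V_j(\mathbf a)=1(U_j\le\theta_j)+1(U_j>\theta_j)(1-a_j)$. The first term does not depend on treatment. The second indicates a first wave case with $U_j>\theta_j$. Thus the second wave occurs in $J_l$ exactly when a nonnegatively weighted count of its first wave cases reaches a threshold fixed before treatment. This proves part 1.

Given $(V,O)$, the $B_l$ are independent with means $\beta_l$. Under either rule, the second wave indicators of the blocks are therefore independent fair coins given $(V,O)$. This proves part 2.

Let $B'$ be a posterior draw of $B$ given $V$, with corresponding propensity $\pi'$. By (S2), the two values of $E\mu_0(\tau)$ differ by
$$\frac{\varepsilon}{4\gamma N}\sum_l\sum_{j\in J_l}E\Big\{\frac{V_j(B_l-B_l')}{p_j}\Big\}=\frac{\varepsilon}{4\gamma N}\sum_jG_j.$$
Indeed, $B_l-B_l'=\operatorname{sgn}(\pi_j-\pi_j')$ when $\psi_j>0$, and both summands vanish when $\psi_j=0$.

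The Kullback–Leibler divergence between the two laws of $(V_j)_{j\in J_l}$ is $\lesssim\sum_{j\in J_l}\psi_j^2\le1$. A test between two equally likely laws with divergence $K$ errs with probability at least $e^{-K}/4$ (Tsybakov 2009, Theorem 2.2). Hence $\operatorname{pr}(B_l\ne B_l')\gtrsim1$, and (S3) gives $G_j\gtrsim\psi_j$. This proves part 3. ∎

### A.4 Proof of Theorem 3

Expand $e^\Lambda/p$ about the pilot values. Its second derivatives are bounded on the stated range. For a unit with $D_j(\tau)=1$, the weight in $\hat\mu_0^{\rm CC}$ therefore equals
$$W_j+\hat W_j\Big\{-\frac{\tilde p_j-p_j}{\hat p_j}+(\tilde\Lambda_j-\Lambda_j)(Y_j)\Big\}+O(e_j^2).$$
Define
$$M_k(t)=N_k^C(t)-\int_0^t1(A_k=0,Y_k\ge u)\lambda_k(u)\,du$$
and
$$\zeta_j=\hat W_j\Big\{-\frac1{\hat p_j}\sum_k\Gamma_{jk}(1-A_k-p_k)+\sum_k\int_0^{Y_j}\Gamma_{jk}(u)\,dM_k(u)\Big\}.$$
The rows of $\Gamma(u)$ are supported on untreated units at risk, and $\hat W_j\le\delta^{-2}$. It follows that
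$$E\sup_{t\le\tau}\Big|\hat\mu_0^{\rm CC}(t)-\bar\mu_0(t)-\frac1N\sum_jD_j(t)\zeta_j\Big|\lesssim\frac1N\sum_jE\,e_j^2+r_\Gamma.$$
By Lemma 1, it remains to show that $E\sup_t|\sum_jD_j(t)\zeta_j|\lesssim N^{1/2}$. By symmetry, it suffices to sum over the first cluster.

Condition on the process and on all $(A_j,C_j)$ in the first cluster. Because the process respects the partition, this fixes $D_j(\cdot)$, $Y_j$ and the pilots in that cluster. The pairs $(A_k,C_k)$ in the second cluster keep their original law. It is now shown that every set $I$ of units in the first cluster with $D_j(\tau)=1$ satisfies
$$E\Big(\sum_{j\in I}\zeta_j\Big)^4\lesssim|I|^2.\tag{S4}$$

Write
$$\sum_{j\in I}\zeta_j=\sum_kg_k(1-A_k-p_k)+\sum_k\int_0^\tau g_k(u)\,dM_k(u),$$
where
$$g_k=-\sum_{j\in I}\frac{\hat W_j}{\hat p_j}\Gamma_{jk},\qquad g_k(u)=\sum_{j\in I}\hat W_j1(u\le Y_j)\Gamma_{jk}(u).$$
The operator norm bounds give $\sum_kg_k^2\lesssim|I|$ and $\sum_kg_k(u)^2\lesssim|I|$. The first sum consists of independent centered variables with fixed coefficients, so its fourth moment is $\lesssim(\sum_kg_k^2)^2\lesssim|I|^2$.

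For the second sum, condition further on $\mathbf A$, which fixes all event times. The $M_k$ are then orthogonal counting process martingales in the filtration of the censoring times, and the $g_k(u)$ are predictable. Let $\mathcal M$ be the resulting martingale. By (I4),
$$\langle\mathcal M\rangle_\tau\lesssim|I|,\qquad E\big([\mathcal M]_\tau-\langle\mathcal M\rangle_\tau\big)^2\le E\sum_k\int_0^\tau g_k(u)^4\lambda_k(u)\,du\lesssim|I|^2.$$
The Burkholder–Davis–Gundy inequality $E\mathcal M_\tau^4\lesssim E[\mathcal M]_\tau^2$ now gives (S4).

Finally, order the units with $D_j(\tau)=1$ by $Y_j$, and pad the list of their $\zeta_j$ with zeros to length $2^H\le2N$. Each sum $\sum_jD_j(t)\zeta_j$ runs over an initial segment. Such a segment is a union of dyadic blocks, with at most one block of each length. There are $2^{H-l}$ blocks of length $2^l$. By (S4), the $L_4$ norm of the supremum is
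$$\lesssim\sum_{l=0}^H\big(2^{H-l}4^l\big)^{1/4}\lesssim N^{1/2}.$$
∎

### A.5 Proof of Theorem 4

Put $h_*=N^{-1/(2s+d)}$.

**Local polynomial weights.** Partition $[0,1]^d$ into cells of side $h$, where $1/h$ is an integer. Suppose $n=Nh^d$ is at least a fixed positive power of $N$. Let $b(x)$ be the vector of monomials of degree less than $s$ on the unit cube. Let $b_j$ be its value at $X_j$ after the cell containing $X_j$ is rescaled to the unit cube.

The matrix $\int bb^\top$ is positive definite. By uniform continuity, there is an integer $q$ with the following property. If one point is chosen in each of the $q^d$ congruent subcubes of the unit cube, then the average of $bb^\top$ over these points dominates $\frac12\int bb^\top$.

Call a donor set $S$ *rich at scale $h$* if every subcube of every cell contains at least $c_0n$ of its members, where $c_0>0$ is a fixed constant. For $S'\subset S$, a unit $j$ in cell $J$, and $k\in S'\cap J$, set
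$$\Gamma_{jk}^{S'}=b_j^\top\Big(\sum_{l\in S'\cap J}b_lb_l^\top\Big)^{-1}b_k,$$
provided every subcube of $J$ contains at least $c_0\delta^4n/4$ members of $S'$. All other entries are zero. In (1), take $S'=S$ for $\Gamma$, and take $S'=\{k\in S:A_k=0,Y_k\ge u\}$ for $\Gamma(u)$.

When the proviso holds, the matrix being inverted has smallest eigenvalue $\gtrsim n$. Thus all entries are $O(1/n)$. By (L2), each row and column has $O(n)$ nonzero entries, so the operator norms are bounded. The weights also reproduce polynomials of degree less than $s$. Taylor's theorem then bounds their error on a function satisfying (L1) by $O(h^s)$.

Every risk set contains the members of $S$ that belong to the set in (L3), are untreated, and have $C_k\ge\tau$. These events are independent across units and have probability at least $\delta^4/2$. For a rich $S$, Chernoff's bound shows that the proviso holds in a given cell for all $u\le\tau$, except with probability $O(e^{-cn})$. Hence
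$$r_\Gamma\lesssim h^s.\tag{S5}$$

The same estimators serve as pilots after truncation. Each row has sum of squares $O(1/n)$. Independence of the treatments, and Doob's inequality for the censoring martingales given the process and $\mathbf A$, yield
$$E\,e_j^2\lesssim h^{2s}+1/n.\tag{S6}$$
At $h\asymp h_*$, the right side is of order $h_*^{2s}$.

**Upper bounds.** Each scale below is rounded up so that $1/h$ is an integer.

For part 1, the whole population is rich at scale $h_*$ by (L2). Equations (2) and (S6) give risk $\lesssim h_*^s=N^{-s/(2s+d)}$.

For part 2, compute the pilots within each cluster at scale $h_*$. Compute the linear estimators from the other cluster at scale $h\asymp N^{-1/(2s)}$. This is permitted because $n\asymp N^{1-d/(2s)}$ and $s>d/2$. Theorem 3, (S5) and (S6) give risk $\lesssim N^{-1/2}+h_*^{2s}\lesssim N^{-1/2}$.

For part 3, if $3qm^{-1/d}>h_*$, then the bound from part 1 suffices. Otherwise color the tiles as a checkerboard, and merge each color into one cluster. If $h\ge3qm^{-1/d}$, each subcube contains $\gtrsim mh^d$ whole tiles of each color. By (L2), each tile contains at least $N/(\kappa m)$ units. Both colors are therefore rich at every such scale. Use pilots at scale $h_*$ and linear estimators at scale $\max\{3qm^{-1/d},N^{-1/(2s)}\}$. Theorem 3 gives risk $\lesssim N^{-1/2}+m^{-s/d}$.

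**Lower bounds.** Take $\lambda=0$. The process in Step 6 of Section A.2, with $\pi\equiv1/2$, satisfies (L3) and respects every partition. This gives the bound $N^{-1/2}$ in all three parts.

Part 1 corresponds to the tiling with $m=1$. In part 3 it may be assumed that $m^{-s/d}\ge N^{-1/2}$, since otherwise the bound just obtained suffices. Subdivide the tiles into congruent cells $J_l$ of side $h\le h_*$, with $h\asymp\min(m^{-1/d},h_*)$. Then $Nh^d$ is at least a positive power of $N$, so (L2) applies to the cells and to their central cubes of side $h/2$.

Let $\varphi$ be a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on its central cube. With $x_l$ the lower corner of $J_l$, put
$$\pi(x)=\frac12+c_1h^s\sum_lB_l\,\varphi\Big(\frac{x-x_l}h\Big).$$
For a small constant $c_1>0$, these functions satisfy (L1) for all $B$. The values $\psi_j=c_1h^s\varphi\{(X_j-x_l)/h\}$, $j\in J_l$, are at most $1/4$ and satisfy
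$$\sum_{j\in J_l}\psi_j^2\le c_1^2\kappa Nh^{2s+d}\le1,\qquad N^{-1}\sum_j\psi_j\gtrsim h^s.$$

The two processes of Theorem 2 satisfy (L3). They respect the partition because each cell lies in one tile. Theorem 2 and the reduction at the start of Section A.2 give
$$\mathcal R(\mathcal P)\gtrsim h^s\asymp\min\{m^{-s/d},N^{-s/(2s+d)}\}.$$
∎
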